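# Complicating Variables, Hessian Rank and a Complexity Dichotomy for ε-Global Optimization over Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for nonconvex **NLP** problems fix a few complicating variables so that the remaining problem is convex. In this paper, a converse is proved for the minimization of an arbitrary convex Lipschitz function subject to bounds and a given system of polynomial or explicit rational equations. Let $r$ be the largest rank of the reduced Hessian of a Lagrange function of the equations. The least number $\kappa$ of complicating variables, over all semialgebraic reformulations, lies between $r/2$ and $r$. For every fixed system with $r\ge1$, the number of evaluations needed to reach optimality and feasibility within $\epsilon$ is at least of order $\epsilon^{-r/4}$ and at most of order $\epsilon^{-\kappa}\log(1/\epsilon)$. Unless **FPT** = **W[1]**, a recursively enumerable class of systems can be solved in time polynomial in $1/\epsilon$ and the size of a piecewise linear objective, up to a factor depending on the system, if and only if $r$ is bounded. For explicit rational equations of any degree and bounded rank, a randomized algorithm finds the complicating variables and makes this factor polynomial. In contrast, convexity behind a single *unknown* complicating variable cannot be exploited in polynomial time unless **NP** = **RP**.

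**Keywords:** Global Optimization, Complicating Variables, Hessian Rank, Computational Complexity.

## 1 Introduction

Many optimization problems in process design combine a fixed set of nonlinear equations, describing mixers, splitters or reactors, with bounds, costs and specifications that change from one study to the next. It is natural to ask for which equations all the resulting problems can be solved efficiently to global optimality.

Floudas and Visweswaran (1990), building on Geoffrion (1972), proposed the **GOP** algorithm for problems that become convex when a set of complicating variables is fixed. They asked which problems can be brought into this form by partitioning and transformation variables. They also suggested that the effort depends on the variables coupled in the Lagrange function, and not on the size of the problem. Liu and Floudas (1993) showed that a wide class of smooth problems can be converted. Hansen and Jaumard (1992) minimized the number of complicating variables within a family of bilinear reformulations of quadratic programs.

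Exact solution is **NP**-hard already with one negative eigenvalue (Pardalos and Vavasis, 1991), or with one parameter in the matrix of a linear program (Boveroux *et al*, 2026). The realistic goal is therefore a running time polynomial in the data and in $1/\epsilon$. Classes for which this has been achieved include:

(i) quadratic programs with a fixed number of negative eigenvalues (Vavasis, 1992);

(ii) suitable functions of a fixed number of given linear forms (Mittal and Schulz, 2013); and

(iii) polynomial problems whose entire constraint set has bounded treewidth (Bienstock and Muñoz, 2018).

Converse results are fewer. Knauer *et al* (2015) proved that maximizing the Euclidean norm over a polytope is **W[1]**-hard in the dimension. Faenza *et al* (2022), in the spirit of Grohe (2007), showed that treewidth is essentially the only property of the variable interaction graph that gives tractability. The first result concerns one function, and the second concerns the worst equations with a given graph. Neither says how hard a *given* system of equations is.

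In this paper, that question is answered for every polynomial system, up to a constant factor in the exponent. The answer is the rank of the reduced Hessian of the Lagrange function, and this rank is also the least number of complicating variables, within a factor of two. Thus, when the convex data are arbitrary, decomposition accounts for all tractable classes, unless **FPT** = **W[1]**.

The geometric fact behind the decomposition is classical: a general tangent hyperplane touches a projective variety along a linear space (Gelfand *et al*, 1994, Chapter 1). These spaces need not be parallel (Gordan and Noether, 1876), so linear changes of variables do not suffice. For convex polynomials, a singular Hessian does imply a fixed direction of linearity (Slot *et al*, 2025). The contributions here are the algorithm based on this geometry, the lower bounds for every system, and the resulting classification.

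Section 2 states the problem, and section 3 gives an example. Sections 4 and 5 develop the theory, and section 6 describes the algorithm. The main theorems are in section 7. Section 8 shows that the exponent $\kappa$ cannot be lowered in general, and section 9 treats hidden convexity. Two proofs are deferred to Appendix A, and the lemmas for the lower bounds to Appendix B.

## 2 Problem Statement

A *model* is a nonempty set $V\subset\mathbb R^N$ of one of two kinds:

(a) *Implicit:* $V=\{z: h(z)=0\}$, where $h$ is a vector of polynomials with rational coefficients. No constraint qualification is assumed.

(b) *Explicit:* $z=(w,u)$, and $V$ is the closure of the graph $u=F(w)$. Each component of $F$ is an expression tree built from the variables, rational constants and $+,-,\times,\div$.

The length of the description of $V$ is $S\ge N$. The problem considered is

$$\min_z\ G(z)\qquad \textit{subject to}\quad z\in V\cap B. \tag{1}$$

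Here $B$ is any rational box with nonempty interior. The variables are scaled so that $B=[-1,1]^N$. Distances are measured in the maximum norm of the scaled variables, while $|\cdot|$ denotes the Euclidean norm. The function $G$ is convex and 1-Lipschitz on $\mathbb R^N$.

For $0<\epsilon\le1/2$, an *$\epsilon$-solution* is a point $z\in B$, within distance $\epsilon$ of $V$, such that $G(z)$ exceeds the optimal value by at most $\epsilon$. If $V\cap B$ is empty, an algorithm may report this instead.

The objective is supplied in one of two ways. In the *oracle* form, each call returns a value and a subgradient. In the *polyhedral* form, $G$ is a maximum of rational 1-Lipschitz affine functions, and $I$ denotes the encoding length of $(G,B,\epsilon)$.

**Remark:** A normalized objective $c^Tz$ with constraints $Az\le b$ is handled, to within the tolerance, by bisection on $\gamma$ with $G=\max\{c^Tz-\gamma,\ \max_i(Az-b)_i\}$. Nonconvex inequalities enter the model through slack variables.

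### 2.1 The number of complicating variables

A *decomposition* of $V$ is a semialgebraic family $(Z_y)_{y\in Y}$ of convex sets whose union is $V$. The least possible dimension of $Y$ is denoted by $\kappa=\kappa(V)$.

This definition retains the main requirement in *Conditions (A)* of Floudas and Visweswaran (1990), namely convexity in $x$ for fixed $y$. Any number of transformation variables is allowed. Indeed, if a semialgebraic formulation is convex in $x$ for each $y\in\mathbb R^k$, and $z$ is affine in $(x,y)$, then its projections form a decomposition with $\dim Y\le k$.

### 2.2 The rank of a model

A point of $V$ is *regular* if, near that point and for some splitting $z=(w,u)$ of the coordinates, $V$ is the graph of an analytic map $u=F(w)$, $w\in\mathbb R^n$. At such a point, put

$$L(w,\lambda)=\lambda^TF(w),\qquad H(w,\lambda)=\nabla^2_wL(w,\lambda).$$

The *rank* $r=r(V)$ is the largest rank of $H$ over all regular points and all $\lambda$. The matrices $H$ are the second fundamental forms of $V$, so $r$ does not depend on the coordinates. Where the Jacobian of $h$ has full row rank, they are the usual reduced Hessians of the functions $\mu^Th$.

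## 3 Motivating Example

For $m\ge2$, consider the explicit model

$$u=t(w)^2,\qquad t(w)=w_1w_0+w_2w_0^2+\dots+w_mw_0^m .$$

The function $t^2$ is affine on a line only if $t$ is constant on it, and no directional derivative of $t$ vanishes identically. Hence partitioning makes this equation linear only if all $m+1$ variables are fixed, even after a linear change of coordinates.

However, with $t'$ and $t''$ denoting derivatives in $w_0$, the Hessian of $t^2$ is the quadratic form

$$2\,dt^2+4t\,dw_0\,dt'-2t\,t''\,dw_0^2 .$$

Its rank is at most three, with equality when $tw_0\ne0$. Thus $r=3$ for every $m$. Correspondingly, the model becomes linear when $w_0$ and the transformation variable $t$ are fixed.

The variable $t$ is no longer visible once the square is expanded and the coordinates are mixed. It will be shown that a low rank always comes from variables of this kind, and that they can be computed.

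## 4 Duality Theory

Let $F$ be either a rational map or an analytic map on a connected open set, and let $r$ be the largest rank of its matrices $H$. A symmetric matrix of rank $r$ has a nonsingular principal submatrix of order $r$. Hence there are a partition $w=(y,x)$, with $y\in\mathbb R^r$, and a multiplier $\lambda^0$ such that $H_{yy}(w,\lambda^0)$ is nonsingular for some $w$. Such points $w$ are called *admissible*. They form a dense open subset of the domain.

Near an admissible point and near $\lambda^0$, the equation $\nabla_yL(y,x,\lambda)=p$ has an analytic solution $y(p,x,\lambda)$. Define the partial dual function

$$D(p,x,\lambda)=L(y,x,\lambda)-p^Ty,\qquad y=y(p,x,\lambda).$$

Differentiation gives

$$\nabla_pD=-y,\qquad \nabla_\lambda D=F(y,x),\qquad \nabla^2_xD=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}. \tag{2}$$

The last matrix has rank equal to $\operatorname{rank}H-r$, so it vanishes identically. Therefore $D$ is affine in $x$ for all nearby $(p,\lambda)$, and so are its derivatives in $p$ and $\lambda$. By (2), *both $y$ and every component of $F$ are affine in $x$ once $p$ and $\lambda$ are fixed.*

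The *leaf* through an admissible point $w$ is the affine subspace

$$\Lambda(w)=\{(w+v,\ F(w)+F'(w)v):\ H_{yy}v_y+H_{yx}v_x=0\}, \tag{3}$$

where $H=H(w,\lambda^0)$ and $F'$ is the Jacobian. Its dimension is $n-r$.

## 5 Mathematical Properties

### 5.1 Rulings

An affine subspace is written uniquely as $\{z:Rz=o\}$, where $R$ is the orthogonal projector onto its normal space and $o$ is its point nearest to the origin.

**Definition:** A *ruling* of $V$ is a semialgebraic set of pairs $(R,o)$ whose subspaces lie in $V$ and have a union that is dense in $V$.

**Property 1:** *A model has a dense subset $V^\circ$ that is a finite union of semialgebraic pieces. Each piece is open in $V$ and is the graph of an analytic map over a connected open set. If a convex subset of $V$ meets $V^\circ$, then its affine hull lies in $V$.*

**Proof:** Given in Appendix A.

**Property 2:** *On each piece, every leaf lies in $V$. Moreover, $\Lambda(\tilde w)=\Lambda(w)$ for all $\tilde w$ near $w$ in the projection of $\Lambda(w)$.*

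**Proof:** By section 4, the level set of $\nabla_yL(\cdot,\lambda^0)$ through $w$ is locally an affine subspace on which $F$ is affine. At each of its points, its tangent space is the kernel appearing in (3). Thus the leaf at each of these points is the affine hull of the same convex subset of $V$, and Property 1 applies. □

**Illustration:** In section 3, the leaves are obtained by fixing $w_0$, $t$ and $t'$.

**Property 3:** *The least dimension of a ruling is $\kappa$, and $\kappa\le r$.*

**Proof:** Given a decomposition, the affine hulls of the sets $Z_y$ that meet $V^\circ$ form a ruling of dimension at most $\dim Y$.

Conversely, the closure of a ruling has the same dimension as the ruling, and its subspaces lie in the closed set $V$. Every $z\in V$ is a limit of points on subspaces of the ruling. The corresponding pairs $(R,o)$ are bounded, so a subsequence converges to a subspace through $z$. Hence the closure is a decomposition.

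Finally, the leaves of all the pieces form a ruling. By Property 2, each nonempty fiber of the semialgebraic map $w\mapsto\Lambda(w)$ has dimension at least $n-r$. Its image therefore has dimension at most $r$. □

**Property 4:** *Every decomposition has $\dim Y\ge r/2$.*

**Proof:** Choose a regular point and a multiplier at which $H$ has rank $r$. The rank remains $r$ on a neighborhood $O$ of that point in $V$. If a convex set $Z_y\subset V$ meets $O$, then $F$ is locally affine along it. The quadratic form $H$ thus vanishes on its direction space, which forces $\dim Z_y\le n-r/2$. These sets cover $O$, so $n\le\dim Y+n-r/2$. □

**Remark:** This proof is local. It also applies to decompositions of $V\cap B$, provided the interior of $B$ contains a regular point of rank $r$.

**Property 5:** *Let $V$ be explicit and let $w^0=(y^0,x^0)$ be admissible. Then the leaves through the admissible points $(\eta,x^0)$, $\eta\in\mathbb R^r$, form a ruling.*

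**Proof:** For admissible $w=(y,x)$, put

$$\eta(w)=y+H_{yy}^{-1}H_{yx}(x-x^0).$$

The point $\tilde w=(\eta(w),x^0)$ lies in the projection of $\Lambda(w)$. The map $\eta$ is rational, and $\eta(w^0)=y^0$. Hence the points $w$ for which both $w$ and $\tilde w$ are admissible form a nonempty Zariski open set, which is dense.

Fix such a $w$. The pair $(R,o)$ of a leaf is a rational function of the point. On the projection of $\Lambda(w)$ this function is constant near $w$, by Property 2, and so it is constant at all admissible points of that projection. Thus $\Lambda(\tilde w)=\Lambda(w)$, and this leaf contains $(w,F(w))$. □

**Remark:** The $r$ rational functions $\eta(w)$ are the required complicating variables. They are determined by the Hessian of one Lagrange function.

### 5.2 Primal problems

Let a ruling be expressed in the scaled variables. A *$\delta$-list* is a finite set of rational pairs $(\tilde R,\tilde o)$ such that:

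(i) every listed pair is entrywise within $\delta$ of a member of the ruling; and

(ii) every member with $|o|\le 2N$ is entrywise within $\delta$ of a listed pair.

Each listed pair defines a convex **Primal Problem**:

$$\min_{z\in B}\ G(z)\qquad\textit{subject to}\quad \|\tilde Rz-\tilde o\|_\infty\le(N+2)\delta. \tag{4}$$

**Property 6:** *Let $\delta\le\epsilon/(2N+3)$. Every point of $V\cap B$ is feasible for some primal problem, and every feasible point of a primal problem is within $\epsilon$ of $V$.*

**Proof:** For $z\in B$, replacing $(R,o)$ by a pair within $\delta$ changes each entry of $Rz-o$ by at most $(N+1)\delta$.

A point $z\in V\cap B$ satisfies $|Rz-o|\le\delta$ for some member of the ruling. That member has $|o|\le\sqrt N+\delta\le2N$, which proves the first claim.

If $z$ is feasible for (4), then $\|Rz-o\|_\infty\le(2N+3)\delta$ for some member. The point $z-(Rz-o)$ lies on that subspace, and hence in $V$. □

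**Property 7:** *Let $\delta$ be a power of $1/2$.*

(i) *A fixed ruling of dimension $k$ has a $\delta$-list with at most $C\delta^{-k}$ elements, where $C$ does not depend on $B$. If the ruling is defined over $\mathbb Q$, the list can be computed in time $C\delta^{-k}(I+\log(1/\delta))^{O(1)}$, with $C$ computable from the ruling.*

(ii) *Let $(w^0,\lambda^0)$ be integral with $S^{O(1)}$ bits. For the ruling of Property 5, a $\delta$-list with at most $S^{O(r+1)}\delta^{-r}$ elements can be computed in time $S^{O(r+1)}\delta^{-r-1}(I+\log(1/\delta))^{O(1)}$.*

**Proof:** Given in Appendix A.

**Remark:** The grid is placed on the leaves themselves, and not on the values of the complicating variables. For this reason, no Lipschitz constant of $F$ or $\eta$ and no bound on multipliers enters the count.

## 6 The Decomposition Algorithm

For an explicit model, these properties lead to the following procedure.

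**STEP 0 – *Rank:*** Draw a random integer point $(w^0,\lambda^0)$ and compute the rank $r$ of $H(w^0,\lambda^0)$.

**STEP 1 – *Partitioning and transformation:*** Select $r$ coordinates $y$ for which $H_{yy}$ is nonsingular. Form the leaves (3) through $(\eta,x^0)$ as rational functions of $\eta$.

**STEP 2 – *Selection of leaves:*** Let $\delta$ be the largest power of $1/2$ not exceeding $\epsilon/(2N+3)$. Compute a $\delta$-list.

**STEP 3 – *Primal problems:*** Solve (4) for each listed pair. In the polyhedral form, these are linear programs.

**STEP 4 – *Termination:*** Return the best solution found. If all primal problems are infeasible, report that $V\cap B$ is empty.

For an arbitrary model and a given integer $k\ge r$, Steps 0 and 1 are replaced by a search. Formulas with rational coefficients are enumerated until one defines a ruling of dimension at most $k$. This condition is decidable. The search ends by Property 3 and the transfer principle, fact (F2) of Appendix A.

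## 7 Complexity of ε-Global Optimization

**Theorem 1: (Complicating Variables)**

*For every model, $r/2\le\kappa\le r$. For explicit models, $r$ can be computed in randomized polynomial time.*

**Proof:** The inequalities are Properties 3 and 4. For an explicit model, the points where $H$ is undefined or has rank below $r$ lie in the zero set of a nonzero polynomial of degree $S^{O(1)}$. By Schwartz (1980), a random integer point with $S^{O(1)}$ bits avoids this set with probability at least $1-2^{-S}$. □

**Remark:** For a graph with edge set $E$, let $F=(w_iw_j)_{ij\in E}$. On the direction space of a convex subset of $V$, the product $v_iv_j$ vanishes for each edge, so one of its two factors vanishes identically. The count in Property 4 then shows that $\kappa$ is at least the vertex cover number, and fixing a cover gives equality. Under the unique games conjecture, it is therefore **NP**-hard to approximate $\kappa$ within any constant factor below two (Khot and Regev, 2008).

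**Theorem 2: (Oracle Complexity)**

*Suppose that*

(a) *$V$ is a fixed model with $r\ge1$, and*

(b) *$Q(\epsilon)$ is the least number of oracle calls with which a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$, for all $B$ and $G$.*

*Then there are $c,C>0$, depending only on $V$, such that for all small $\epsilon$,*

$$c\,\epsilon^{-\kappa/4}\ \le\ c\,\epsilon^{-r/4}\ \le\ Q(\epsilon)\ \le\ C\,\epsilon^{-\kappa}\log(1/\epsilon).$$

**Proof:** By Properties 3, 6 and 7(i), it suffices to solve $O(\epsilon^{-\kappa})$ primal problems to accuracy $\epsilon$. In fixed dimension, each requires $O(\log(1/\epsilon))$ calls (Nemirovski and Yudin, 1983). The lower bound follows from Lemmas 1 and 2 in Appendix B, together with $\kappa\le r$. □

**Theorem 3: (Running Time)**

*Suppose that $G$ is given in polyhedral form. Then:*

(i) *For explicit models, the algorithm of section 6 is correct with probability at least $1-2^{-S}$. It solves at most $S^{O(r+1)}\epsilon^{-r}$ linear programs and takes time $S^{O(r+1)}\epsilon^{-r-1}I^{O(1)}$. It can be made deterministic if $F$ is a polynomial map written as sums of monomials, with unary exponents.*

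(ii) *For any model and any given $k\ge r$, problem (1) can be solved within $\epsilon$ in deterministic time $\phi(V)\epsilon^{-k}I^{O(1)}$, where $\phi$ is computable.*

(iii) *Under the exponential time hypothesis, there is an absolute constant $\alpha>0$ such that no fixed model with $r\ge1/\alpha$ admits a deterministic algorithm with running time $O((I/\epsilon)^{\alpha r})$.*

**Proof:** (i) Step 0 succeeds by the proof of Theorem 1, and Properties 5, 6 and 7(ii) then apply. If $F$ is written in monomials, expand all minors of $H(w,\lambda)$ of orders $1,2,\dots$, until all minors of some order vanish. This takes time $S^{O(r+1)}$ and determines $r$. A small integer point at which a minor of order $r$ is nonzero is found by fixing one variable at a time.

(ii) Combine the search in section 6 with Properties 6 and 7(i).

(iii) The hypothesis gives $c>0$ such that 3-colorability of graphs with $m$ vertices cannot be decided in time $O(2^{cm})$ (Impagliazzo *et al*, 2001). Choose $0<\alpha\le1/4$ with $3^{27\alpha}<2^c$, and put $k=\lfloor r/2\rfloor\ge r/3$.

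Divide the $m$ vertices into $k$ nearly equal groups. Form a new graph whose vertices are the proper colorings of the groups, and join compatible colorings of different groups. It has $\nu\le k3^{\lceil m/k\rceil}$ vertices, and it has a $k$-clique exactly when the original graph is 3-colorable.

Lemma 3 turns this question into an instance of (1) with $I/\epsilon=O(\nu^9)$. The assumed algorithm would decide it in time $O(\nu^{9\alpha r})=O(3^{27\alpha m})$. This also covers the cost of the reduction, since $\alpha r\ge1$, and it contradicts the choice of $c$. □

**Theorem 4: (Dichotomy)**

*Suppose that*

(a) *$\mathcal C$ is a recursively enumerable class of models,*

(b) *the objectives are given in polyhedral form, and*

(c) **FPT** $\ne$ **W[1]**.

*Then the following are equivalent:*

(i) *Problem (1) over $\mathcal C$ can be solved within $\epsilon$ in time $\phi(V)(I/\epsilon)^{O(1)}$, for some computable $\phi$.*

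(ii) *The rank $r$ is bounded on $\mathcal C$.*

(iii) *The number $\kappa$ of complicating variables is bounded on $\mathcal C$.*

*If $\mathcal C$ consists of explicit polynomial models of any degrees, written in monomials with unary exponents, these are also equivalent to:*

(iv) *Problem (1) over $\mathcal C$ can be solved within $\epsilon$ in time polynomial in $S$, $I$ and $1/\epsilon$.*

**Proof:** Theorem 1 gives the equivalence of (ii) and (iii). Theorem 3 shows that (ii) implies (i), and also (iv) in the stated case. Clearly (iv) implies (i).

Suppose that (i) holds and $r$ is unbounded. Given $k\ge2$, search simultaneously through the models of $\mathcal C$ and the candidate data of Lemma 3, until valid data are found. The search ends because some model has $r\ge2k$, and its duration depends only on $k$. Lemma 3 and (i) then decide the existence of a $k$-clique among $\nu$ vertices in time $\psi(k)\nu^{O(1)}$, with $\psi$ computable. This problem is **W[1]**-complete (Downey and Fellows, 1999), which contradicts (c). □

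**Remark:** For implicit models, $\phi$ cannot be polynomial in general unless **P** = **NP**. The equations $z_i^2=1$ have rank zero and express integer programming.

## 8 Application to Bilinear Models

A splitter with $a$ components and $b$ outlets is described by requiring the $a\times b$ matrix of flows to have rank at most one. Near the matrix whose only nonzero entry is $z_{11}=1$, this model is the graph $z_{ij}=z_{i1}z_{1j}/z_{11}$. At that matrix, $H$ ranges over all bilinear forms in $(z_{i1})_{i>1}$ and $(z_{1j})_{j>1}$. All nonzero points of the model are linearly equivalent, so $r=2(\min\{a,b\}-1)$. Fixing the composition or the split fractions uses $\min\{a,b\}-1$ complicating variables. By Theorem 1, no semialgebraic reformulation uses fewer.

The next result shows that the exponent $\kappa$ in Theorem 2 cannot be replaced by a smaller multiple of $\kappa$.

**Theorem 5: (One Complicating Variable)**

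*Let $b\ge2$ and $V=\{(y,x,u): u=yx\}$, with $y\in\mathbb R$ and $x,u\in\mathbb R^{b+1}$. Then $\kappa=1$, and for some $c_b>0$ and all small $\epsilon$,*

$$Q(\epsilon)\ge c_b\,\epsilon^{-\log b/\log(100b)}.$$

**Proof:** Here $r=2$ and fixing $y$ makes the model linear, so $\kappa=1$.

Let $M=b^d$ and $\rho=1/10$. Write each $i\in\{0,\dots,M-1\}$ with digits $i_1,\dots,i_d$ in base $b$, the most significant first. Let $e_0,\dots,e_{b-1}$ be the unit vectors of $\mathbb R^b$, and define $f_a$ by $f_a^Te_c=\operatorname{sign}(c-a)$. Put

$$x_i=\Big(\sum_l\rho^le_{i_l},\ -\sum_{k<l}\rho^{k+l}f_{i_k}^Te_{i_l}\Big),\qquad \lambda_j=\Big(\sum_k\rho^kf_{j_k},\ 1\Big).$$

Then

$$\lambda_j^T(x_i-x_j)=\sum_{k\ge l}\rho^{k+l}f_{j_k}^T(e_{i_l}-e_{j_l})+\sum_{k<l}\rho^{k+l}(f_{j_k}-f_{i_k})^Te_{i_l}.$$

Suppose that $i$ and $j$ first differ in digit $m$. The terms with $\min\{k,l\}<m$ vanish. The term $k=l=m$ equals $\rho^{2m}\operatorname{sign}(i-j)$. The others have total absolute value at most $2\rho^{2m}((1-\rho)^{-2}-1)<\rho^{2m}/2$. Hence

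$$\operatorname{sign}(i-j)\,\lambda_j^T(x_i-x_j)\ge100^{-d}/2. \tag{5}$$

Set $y_i=i/M$ and $z_i=(y_i,x_i,y_ix_i)\in V\cap[-1,1]^N$. Let $z=(y,x,u)\in V$ have $|y|\le2$, and let $y_j$ be nearest to $y$. The affine function

$$K(\tilde y,\tilde x,\tilde u)=\lambda_j^T\big(\tilde u-\tilde yx_j-y(\tilde x-x_j)\big)$$

vanishes at $z$ and is $4(b+1)$-Lipschitz. For $i\ne j$, the difference $y_i-y$ has the sign of $i-j$ and size at least $1/(2M)$. By (5),

$$K(z_i)=(y_i-y)\lambda_j^T(x_i-x_j)\ge(100b)^{-d}/4.$$

Thus $z$ is at distance at least $(100b)^{-d}/(16(b+1))$ from the convex hull of the points $z_i$, $i\ne j$. The same bound is trivial if $|y|>2$. Apply Lemma 1 with the largest $d$ for which this distance exceeds $2\epsilon$. □

**Remark:** The last coordinate of $x_i$ was suggested by the fractal vertical curves of Antonelli and Young (2024). A parabola also has $\kappa=1$, but it is approximated in any box by $O(\epsilon^{-1/2})$ chords. Hence $\kappa$ cannot determine the exponent more closely than within a factor of two.

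## 9 Hidden Convexity

In Theorem 3(i), the complicating variables need not be supplied. It is natural to ask whether the same holds when fixing them makes an objective convex instead of affine. One might also hope to replace the rank by the number of negative eigenvalues, as Vavasis (1992) did for quadratic functions. Both extensions fail.

On $[-1,1]^n$, define

$$t_i=1-x_i^2,\qquad P=\sum_it_i^2,\qquad g=\frac1{60}+\sum_it_i,\qquad f=\frac P{g^3}-\frac2{g^2}+\frac{60}g .$$

The rational function $f$ has fixed degree, and its Lipschitz constant is polynomial in $n$.

**Theorem 6: (Hidden Convexity)**

(i) *The Hessian of $f$ has at most one negative eigenvalue throughout $[-1,1]^n$. Nevertheless, it is **NP**-hard to approximate the minimum of $f$ over a polytope $X\subset[-1,1]^n$ within additive error 1.*

(ii) *Unless **NP** = **RP**, no polynomial algorithm achieves this error even under the promise that, for some unknown $\sigma\neq0$, $f$ is convex on every section $\{x\in X:\sigma^Tx=y\}$.*

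**Proof:** Let primes denote derivatives along a Euclidean unit vector $v$, and put $a=|x^Tv|/g$. Then

$$|g'|=2ag,\qquad g''=-2,\qquad |P'|\le4g,\qquad P''=\sum_i(8-12t_i)v_i^2\ge8-12g.$$

Apply the chain rule and drop the nonnegative terms proportional to $P$. This gives

$$g^2f''\ \ge\ 108-48a+(480g-48)a^2. \tag{6}$$

The right side is positive if $a\le1$, and also if $g\ge1/2$. In particular, the Hessian is positive definite on the orthogonal complement of $x$.

Given a Boolean formula in conjunctive normal form, represent its literals by $\pm x_i$. Define $X\subset[-1,1]^n$ by requiring, for each clause with $q$ literals in distinct variables, that their sum be at least $2-q$. A satisfying assignment is a point of $X$ with $f=-3600$.

If $x\in X$ has $g<1/2$, then $\|x-\operatorname{sign}x\|_1\le\sum_it_i<1/2$. By integrality, $\operatorname{sign}x$ satisfies the formula. For an unsatisfiable formula, therefore, $g\ge1/2$ and $f>0$ on $X$. This proves (i).

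Now let the formula have at most one satisfying assignment $\sigma$, and take any $\sigma\ne0$ if it has none. Let $x\in X$ and $\sigma^Tv=0$. Either $g\ge1/2$, or $\operatorname{sign}x=\sigma$ and $|x^Tv|=|(x-\sigma)^Tv|\le g$. In both cases $f''>0$ by (6), so the promise holds. A polynomial algorithm for satisfiability of such formulas implies **NP** = **RP** (Valiant and Vazirani, 1986). □

## 10 Conclusions

For polynomial and explicit rational equations with arbitrary convex data, three quantities have been shown to agree within constant factors: the least number of complicating variables, the rank of the reduced Hessian of the Lagrange function, and the exponent of $1/\epsilon$ in the oracle complexity. Unless **FPT** = **W[1]**, bounded rank characterizes the tractable recursively enumerable classes. For explicit models, the required transformation can be computed.

The exact exponent of an individual model has not been determined. Theorem 2 places it between $\kappa/4$ and $\kappa$, and section 8 shows that a factor of two in this gap cannot be removed.

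## Appendix A

The following standard facts are used (Bochnak *et al*, 1998; Basu *et al*, 2006; Yomdin and Comte, 2004). The *format* of a formula consists of its logical structure, number of variables and degrees.

**(F1)** A semialgebraic set is a finite disjoint union of semialgebraic cells. Each cell is the graph of an analytic map over an open subset of a coordinate subspace. For a nonempty semialgebraic set $A$, $\dim(\bar A\setminus A)<\dim A$.

**(F2)** First order sentences over the reals, with algebraic coefficients, are decidable and have the same truth value over the real algebraic numbers. For a fixed format and rational coefficients, the decision takes time polynomial in the bit length, with an exponent independent of the format.

**(F3)** For $s$ integer polynomials of degree at most $d\ge2$ in $k\ge1$ variables, there are $(O(sd))^k$ realizable sign vectors. They can be listed in $s^{k+1}d^{O(k)}$ arithmetic operations, with bit lengths growing by a factor $d^{O(k)}$.

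**(F4)** A semialgebraic set of dimension $k$ in a fixed cube meets at most $C\delta^{-k}$ cells of a grid of width $\delta$. The constant $C$ is computable from the cube and the format.

**Proof of Property 1:** For an implicit model, take the cells of (F1). Remove from each cell the closures of all the others, and take connected components of what remains. These pieces are open in $V$.

Let $O$ be a nonempty open subset of $V$, and choose a cell of largest dimension among those meeting $O$. By (F1), the closures of the other cells cover only a lower dimensional part of it within $O$. Hence the pieces are dense. A polynomial that vanishes on a convex set vanishes on its affine hull, which gives the last claim.

For an explicit model, write $F=f/f_0$, where the polynomial $f_0$ is nonzero exactly where the expressions are defined. Let $V^\circ$ be the graph of $F$, which is open and dense in $V$. If a convex subset of $V$ meets $V^\circ$, then a nonempty open part of its affine hull lies in $V^\circ$. On this hull, $f_0u=f$ holds identically and $f_0$ is not identically zero. A dense part of the hull therefore lies in $V^\circ$, so the hull lies in $V$. □

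**Proof of Property 7:** (i) The scaled ruling has dimension $k$ and is defined by a formula of fixed format, with the bounds of $B$ as parameters. Start from a fixed dyadic cube containing all pairs with $|o|\le2N$. Bisect repeatedly, retaining only the cells that meet the ruling, and list the centers of the retained cells of width $\delta$. By (F4), each level has $O(\delta^{-k})$ cells. Each test takes polynomial time by (F2).

(ii) Substitute $x=x^0$ and $\lambda=\lambda^0$ in $F$, $F'$ and $H$. The results are rational functions of $\eta\in\mathbb R^r$, with degrees and coefficient lengths $S^{O(1)}$. By (3), the scaled leaf is $z(\eta)+\operatorname{range}J(\eta)$, where $J$ has full column rank at admissible points. Thus

$$R=\mathrm{Id}-J(J^TJ)^{-1}J^T,\qquad o=Rz(\eta).$$

By Cramer's rule, each entry $e$ of $(R,o)$ has the form $q_e/q$, with polynomials of degree $S^{O(1)}$. The common denominator $q$ can be chosen positive at admissible points and zero elsewhere. Since there are only $r$ variables, these polynomials can be expanded in time $S^{O(r+1)}I^{O(1)}$.

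If $r=0$, there is a single leaf. Otherwise, apply (F3) to $q$ and the polynomials $q_e-j\delta q$, for all entries $e$ and all integers $|j|\le2N/\delta$. There are $S^{O(1)}/\delta$ of them. A realizable sign vector with $q>0$ either shows that some entry exceeds $2N$ in absolute value, or locates every entry within $\delta$. In the second case, list the corresponding grid point. The stated bounds follow from (F3). □

## Appendix B

The first lemma is a Helly-type argument of a familiar kind (compare Basu and Oertel, 2017).

**Lemma 1:** *Let $z_1,\dots,z_M\in V\cap B$, with $M\ge2$, and let $C_j$ be the convex hull of the points other than $z_j$. Suppose that every point of $V$ is farther than $2\epsilon$ from some $C_j$. Then $Q(\epsilon)\ge2M/3-1$.*

**Proof:** Put $g_i=\operatorname{dist}(\cdot,C_i)$ and $G_j=\max_{i\ne j}g_i$. Since $G_j(z_j)=0$, an $\epsilon$-solution for $G_j$ has $g_i\le\epsilon$ for all $i\ne j$. It lies within $\epsilon$ of $V$, so it must have $g_j>\epsilon$. Hence no point is an $\epsilon$-solution for two different values of $j$.

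Let the oracle answer with the value and a fixed subgradient of the first function attaining the maximum. Fix the random choices of an algorithm that makes at most $T$ calls, and run it on $\max_ig_i$. Unless $j$ is one of the at most $T$ indices used in the answers, the run on $G_j$ is identical. The algorithm therefore succeeds for at most $T+1$ values of $j$. Averaging gives $(T+1)/M\ge2/3$. □

**Lemma 2:** *If $r\ge1$, then for a suitable box and all small $\epsilon$, the hypothesis of Lemma 1 holds with $M\ge c\,\epsilon^{-r/4}$.*

**Proof:** Choose a regular point and a multiplier at which $H$ has rank $r$, and a box with this point in its interior. After a change of sign, $H$ is positive definite on a subspace of dimension $s\ge r/2$. Then $\lambda^TF$ is strongly convex on a small $s$-dimensional cube $W$ through the point. Let $w_i$ range over a grid of width $\delta$ in $W$, and put $z_i=(w_i,F(w_i))$.

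Suppose that $z\in V$ is within $2\epsilon$ of every $C_j$. If $W$ and $\epsilon$ are small, then $z=(w,F(w))$, with $w$ within $O(\epsilon)$ of some $\bar w\in W$. Let $w_j$ be a grid point nearest to $\bar w$, and put

$$K(\tilde w,\tilde u)=\lambda^T\big(\tilde u-F(\bar w)-F'(\bar w)(\tilde w-\bar w)\big).$$

This affine function has bounded gradient, and $K(z)=O(\epsilon)$. Every other grid point is at least $\delta/2$ from $\bar w$, so strong convexity gives $K\ge c_1\delta^2$ on $C_j$. Hence $\delta^2=O(\epsilon)$. This is a contradiction if $\delta$ is a large enough multiple of $\sqrt\epsilon$. The grid then has at least $c\,\epsilon^{-s/2}$ points. □

The next reduction assigns one polygon to each vertex of a clique, as in Knauer *et al* (2015). Here the construction is placed inside an arbitrary model.

**Lemma 3:** *Let $2\le k\le r/2$. Whether a graph on $\nu$ vertices has a $k$-clique can be decided by solving one polyhedral instance of (1), with $I=O(\nu^2\log\nu)$ and $1/\epsilon=O(\nu^6)$. The instance is built in time $O(\nu^3)$. The construction and its constants use finite data that depend only on $V$ and $k$, and whose validity is decidable.*

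**Proof:** Choose a regular point $(\bar w,F(\bar w))$ and a multiplier for which $H$ has rank $r$ and at least $k$ positive eigenvalues. Since $n\ge2k$, there are affine coordinates $(t,v,\omega)$ for $w$, centered at $\bar w$, such that $t,v\in\mathbb R^k$ and $H/2$ restricts to $|t|^2$ on the $t$-space. Put $\xi=(v,\omega)$, and define $K$ as in Lemma 2. By Taylor's theorem, there are a rational box $B$ and rational constants $c,C>0$ such that:

(a) every $(t,\xi)$ of norm at most $c$ is attained at a point of $V\cap B$; and

(b) at all points of $V$ within distance $c$ of $B$,

$$\big|K-|t|^2\big|\le C\big(|t|^3+|t||\xi|+|\xi|^2\big).$$

Only (a) and (b) are used below. They are first order conditions on the affine functions $t$, $\xi$ and $K$. By (F2), these functions may be taken with algebraic coefficients, and the conditions are then decidable.

Number the vertices $1,\dots,\nu$. For a rational $\rho>0$, define the affine functions

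$$T=t/\rho,\qquad U=v/\rho^2,\qquad \psi_{ia}=U_i-2aT_i+a^2,\qquad E=\sum_iU_i-K/\rho^2 .$$

Let $\Delta(z)\ge0$ be the largest violation in the linear system

$$\begin{aligned}
&1\le T_i\le\nu,\qquad 0\le U_i\le\nu^2,\qquad \omega/\rho^2=0,\qquad E\le0,\\
&U_i\ge(2a+1)T_i-a(a+1)\qquad(a=0,\dots,\nu),\\
&\psi_{ia}+\psi_{jb}\ge1\qquad(i<j;\ \text{vertices } a,b\text{ equal or nonadjacent}).
\end{aligned}$$

Put $\gamma=1/(4k+8)$ and $e_i=U_i-T_i^2$. At the points covered by (b) that have $\Delta\le1$, one has $|t|=O(\rho\nu)$ and $|\xi|=O(\rho^2\nu^2)$. Taking $\rho=c_1\nu^{-3}$ with $c_1$ small, (b) gives

$$\Big|E-\sum_ie_i\Big|\le\gamma/2. \tag{7}$$

This estimate uses only the bounds on $T$, $U$ and $\omega$, and not the constraint on $E$.

If $a_1,\dots,a_k$ is a clique, then (a) provides a point of $V\cap B$ with $T_i=a_i$, $U_i=a_i^2$ and $\omega=0$. It satisfies every constraint except possibly $E\le0$, so $\Delta\le\gamma/2$ by (7).

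Conversely, suppose that a point covered by (b) has $\Delta\le\gamma$. Let $a_i\in\{1,\dots,\nu\}$ be an integer nearest to $T_i$, and put $\theta_i=|T_i-a_i|$. The constraint with $a=\lfloor T_i\rfloor$ gives

$$e_i\ge\theta_i(1-\theta_i)-\gamma\ge\theta_i^2-\gamma.$$

By (7), $\sum_ie_i\le2\gamma$, and hence $e_i\le(k+1)\gamma$. Therefore $\psi_{ia_i}=e_i+\theta_i^2\le(2k+3)\gamma$. It follows that $\psi_{ia_i}+\psi_{ja_j}<1-\gamma$, so the vertices $a_i$ are distinct and pairwise adjacent.

Finally, take $G_0=c_2\rho^2\Delta$, with a rational $c_2$ small enough that its affine pieces are $\tfrac12$-Lipschitz. Put $\epsilon=c_2\rho^2\gamma/8$, decreasing $c_2$ if necessary so that $\epsilon\le\min\{c,1/2\}$. Round the coefficients to obtain a rational, 1-Lipschitz objective $G$ with $|G-G_0|\le\epsilon$ on $B$.

If there is a clique, every $\epsilon$-solution has $G\le6\epsilon$. If an $\epsilon$-solution has $G\le6\epsilon$, then a nearest point of $V$ has $G_0\le8\epsilon$, that is, $\Delta\le\gamma$, and there is a clique. The objective has $O(\nu^2)$ pieces, each with $O(\log\nu)$ bits. □
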